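# A Complexity Dichotomy for Unification with Accumulated Numerical Proximity

Claude

*Autonomous unpublished manuscript*

## Abstract

Logic programming languages with proximity relations can unify terms that are close but not equal. Some of them, like the SQCLP scheme, measure two terms by their worst mismatch. Others accumulate all the mismatches. In this paper we determine the complexity of additive accumulation when the leaves of terms are real numbers or vectors. We consider every mismatch cost that is a nondecreasing function of the distance in a fixed norm, vanishes at zero, and is positive and finite on some interval. The problem is to minimize the total cost of some flexible equations subject to some exact equations, with numbers written in binary.

If the cost is a quadratic form with rational coefficients, the optimum can be computed to $k$ bits in time polynomial in $k$ and the input size. If the cost is not a quadratic form, computing the optimum within additive error 1 is PSPACE-hard under Turing reductions. The lower bound assumes no continuity, convexity or computability. For convex costs growing at least like $t^{1+\varepsilon}$, it holds already for one flexible equation between two ordinary terms.

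## 1 Introduction

A language with flexible unification must say how the proximities between symbols combine into a proximity between terms. Two answers have been pursued.

The first line of work takes the greatest lower bound (*glb*), so that only the worst mismatch counts. It includes similarity-based resolution (Sessa 2002), the proximity constraints of Kutsia and Pau (2019), and the SQCLP scheme (Rodríguez-Artalejo and Romero-Díaz 2010; Caballero et al. 2014). SQCLP has three features that matter here. Real numbers may be close to each other, proximity degrees may be costs, and flexible equations coexist with exact constraints.

The second line uses an operation that is not idempotent, so that every mismatch counts. Semiring-based CLP (Bistarelli et al. 2001) interprets conjunction in this way, and the authors of SQCLP point out that their scheme does not naturally express it. FASILL (Julián-Iranzo et al. 2015) extends similarities to terms with an arbitrary t-norm, and Ehling and Kutsia (2024) give unification rules over quantales. Dundua and Kutsia (2025) observe that the usual algorithms rely on idempotence both for completeness and for finding the best degree. We know of no complexity classification in this line.

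There are also relevant results outside logic programming. Tiuryn (1992) used exponentially large terms to prove subtype inequalities PSPACE-hard. Lengauer and Wagner (1992) proved PSPACE-hardness of circuit value and network flow for hierarchically specified graphs. Their flow result is the closest predecessor of our lower bound, since minimum cuts correspond to the cost $|x-y|$. Circuits have been simulated with geometrically decreasing weights in flow networks by Goldschlager et al. (1982). Scellier and Mishra (2023) use such weights, and pairs of opposite signals, to simulate neural networks with resistors, diodes and amplifiers. We borrow both devices.

In this paper we take the numerical proximities and exact equations of SQCLP, replace the glb inside terms by the sum of costs, and ask when the best unification degree can still be computed. For graded proximities that depend on a distance, the answer is that least squares is tractable and every other choice is PSPACE-hard (Theorem 3.1). In contrast, the glb version over the real line reduces to shortest paths, whatever the proximity.

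The main task is to build reliable Boolean gates from an arbitrary nonquadratic cost. Such a cost may be smooth, strictly convex and almost quadratic, so that it offers no discrete choice to exploit. In that case we extract a commutative multiplication from its third derivative and use an idempotent of this multiplication as a truth value.

We use basic unification theory and convex analysis (Rockafellar 1970). Section 2 defines the problem and relates it to networks. Section 3 proves the classification. Section 4 discusses particular cases and open questions.

## 2 Computational Basis

### 2.1 Numerical Proximity Relations

Fix $d\ge1$ and a norm on $V=\mathbb R^d$. *Terms* are built from variables, *basic values* in $V$, and free constructors, at least one of which is binary. For $d=1$ these are the terms of the real constraint domain $\mathcal R$.

Degrees lie in the qualification domain $\mathcal W$ of costs $[0,\infty]$, whose glb is $\max$ and whose attenuation operation is $+$. The map $x\mapsto e^{-x}$ turns $\mathcal W$ into the domain of certainty degrees with the product t-norm.

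**Definition 2.1 (Profiles).** A *profile* is a nondecreasing function $p:[0,\infty)\to[0,\infty]$ with $p(0)=0$. It is *graded* if $0<p(a)$ and $p(b)<\infty$ for some $a<b$. Its *cost function* is $\varphi(v)=p(\|v\|)$. ∎

The mapping $\mathcal S(x,y)=\varphi(x-y)$ is a $\mathcal W$-valued proximity relation. A profile that is not graded takes only the values $0$ and $\infty$, except possibly at one distance.

### 2.2 Unification Problems

The *accumulated* extension of $\mathcal S$ to ground terms is defined as follows:

- $\mathcal S^+(x,y)=\varphi(x-y)$ for basic values $x,y$.
- $\mathcal S^+(f(t_1,\dots,t_n),f(s_1,\dots,s_n))=\sum_i\mathcal S^+(t_i,s_i)$.
- $\mathcal S^+(t,s)=\infty$ in all other cases.

Using $\max$ in the second item gives the extension of SQCLP. Terms at finite cost have the same *shape*, meaning that they differ only in their basic values.

**Definition 2.2 (Unification problems).** A *problem* $I=(\Pi,\Gamma)$ consists of a finite set $\Pi$ of *exact* equations $t==s$ and a finite list $\Gamma$ of *flexible* equations $t\sim s$. Its basic values are rational and written in binary. A *solution* is a ground substitution $\sigma$ satisfying $\Pi$. Its *cost* is $\sum_{t\sim s\in\Gamma}\mathcal S^+(t\sigma,s\sigma)$, and $\mathrm{opt}(I)$ is the infimum of these costs. ∎

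Constructors can pack $\Gamma$ into a single flexible equation.

**Example 2.1.** Consider $f(X,X,X)\sim f(0,0,3)$. For $\varphi(x)=|x|$ the optimum is 3, at $X=0$. For $\varphi(x)=x^2$ it is 6, at $X=1$. The worst mismatch is least at $X=3/2$. ∎

### 2.3 Hierarchical Networks

A *network* is a finite multigraph whose edges are *flexible* or *rigid*, and some of whose nodes are rational constants. A *valuation* assigns elements of $V$ to the other nodes so that the ends of each rigid edge agree. Its *energy* is the sum of $\varphi(x_u-x_v)$ over the flexible edges $uv$. The *optimum* of the network is the infimum of the energies.

**Definition 2.3 (Specifications).** A *specification* is a sequence of *modules*. Each module has *ports*, *local nodes*, edges, and *calls* to earlier modules, whose arguments are its own nodes or constants. The last module has no ports. The specified network is obtained by expanding all calls, creating fresh local nodes each time and identifying ports with arguments. ∎

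By adding ports, we may assume that constants occur only in the last module. A quantity is called *exponential* if it is at most $2^{n^{O(1)}}$, where $n$ is the input size.

**Proposition 2.1 (Terms and networks).** The following can be done in polynomial time, preserving the optimum.

(a) Translate a specification without rigid edges into a problem.

(b) Translate a problem into a specification, or detect that its optimum is infinite.

*Proof.* (a) Discard unused modules. Give each copy of a module an *address*. The last module has the empty address. If the $j$-th of all the calls to a module is made from a copy with address $w$, the new copy has address $jw$.

Take a variable $X_v$ for each node $v$ of each module, except that $X_v=v$ for constants. Each edge $uv$ gives an equation $X_u\sim X_v$. Each port $v$ gives
$$X_v==f(X_{v_1},\dots,X_{v_k}),\tag{1}$$
where $v_j$ is the argument passed to $v$ by the $j$-th call. Nested binary constructors can replace $f$.

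A valuation yields a solution of the same cost: $X_v$ holds at position $w$ the value of $v$ in copy $w$. Conversely, take a solution of finite cost. Give $v$ in copy $w$ the subterm of $X_v$ at position $w$ if there is a basic value there, and $0$ otherwise. By (1), ports agree with their arguments. Both sides of a flexible equation have the same shape. Hence each edge either joins two zeros or pays its own summand of the solution's cost.

(b) Introduce variables so that all equations have one of the forms $X==Y$, $X==a$, $X==f(Y_1,\dots,Y_k)$ and $X\sim Y$, where $a$ is a basic value. Compute the usual unification closure, treating $\sim$ as equality and all basic values as one symbol. A clash or a cycle excludes solutions of finite cost.

Otherwise the classes of variables form an acyclic graph, in which a class $K$ with a $k$-ary constructor has children $K_1,\dots,K_k$. Call a class *numeric* if it has no constructor.

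Create a module for each class $K$, whose ports are the variables of $K$. It has a rigid edge for each equation $X==Y$ in $K$ and a flexible edge for each $X\sim Y$ in $K$. For each pair $(K',i)$ with $K'_i=K$, it calls the module of $K'$ on fresh local copies of the variables of $K'$. For each equation $X==f(Y_1,\dots,Y_k)$ with $X\in K'$, a rigid edge joins that copy of $X$ to $Y_i$. The last module calls each numeric class on fresh nodes and enforces the equations $X==a$ by rigid edges.

The resulting network has a node $(X,w)$ for each path $w$ from the class of $X$ to a numeric class. Read it as the value of $X$ at position $w$. The two translations in (a) then apply unchanged. ∎

**Example 2.2.** Let $A(x,y)$ have a local node $z$ and edges $xz$, $zy$. Let the last module call $A(0,m)$ and $A(m,4)$. The corresponding problem is
$$X==f(0,M),\quad Y==f(M,4),\quad X\sim Z,\quad Z\sim Y.$$
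For $\varphi(x)=x^2$ its optimum is 4, at $M=2$ and $Z=f(1,3)$. ∎

An edge of *length* $\ell$ and *weight* $w$ abbreviates $w$ parallel paths of $\ell$ flexible edges each. By repeated doubling, it has a specification of size polynomial in $\log\ell+\log w$. Its least energy between values $x$ and $y$ is $w\ell\,\varphi_\ell((x-y)/\ell)$, where
$$\varphi_\ell(v)=\inf\Big\{\tfrac1\ell\sum_{i=1}^{\ell}\varphi(v_i)\ :\ \tfrac1\ell\sum_{i=1}^{\ell}v_i=v\Big\}.$$
We always have $\varphi_\ell\le\varphi$, with equality if $\varphi$ is convex. We allow rational weights during a construction and clear their denominators at the end.

## 3 The Complexity of Accumulated Proximity

### 3.1 The Classification

Call a finite cost function *feasible* if it satisfies two conditions. First, $\varphi(v)$ can be computed within $2^{-k}$ in time polynomial in $k$ and the size of the rational vector $v$. Second, for some polynomial $q$, arguments of norm at most $2^k$ that differ by at most $2^{-q(k)}$ have costs that differ by at most $2^{-k}$.

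**Theorem 3.1 (Dichotomy).** Fix a norm on $\mathbb R^d$ and a graded profile $p$, with cost function $\varphi$.

1. If $\varphi$ is a quadratic form with rational coefficients, one can decide whether $\mathrm{opt}(I)$ is finite, and compute it within $2^{-k}$, in time polynomial in $|I|$ and $k$.
2. If $\varphi$ is not a quadratic form, computing $\mathrm{opt}(I)$ within 1 is PSPACE-hard under polynomial-time Turing reductions. So is deciding whether some solution has cost at most a given threshold.
3. If moreover $p$ is convex (the value $\infty$ is allowed) and $p(t)\ge t^{1+\varepsilon}$ for some $\varepsilon>0$ and all large $t$, item 2 holds with $\Pi=\emptyset$ and a single flexible equation.
4. For the standard Euclidean norm and feasible $\varphi$, the task in item 1 can be done in polynomial space.

Note that $\varphi$ is a quadratic form exactly when $p(t)=ct^2$ and the norm comes from an inner product. The proof occupies the rest of this section.

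### 3.2 Algorithms

The first algorithm combines the classical star–mesh transformation with the stability of elimination without subtraction, as exploited by Grassmann et al. (1985).

**Proposition 3.1 (Upper bounds).** Items 1 and 4 of Theorem 3.1 hold.

*Proof.* Apply Proposition 2.1(b).

*Item 1.* A rational change of coordinates makes $\varphi$ a positive combination of squares, and the coordinates can then be optimized separately. So assume $\varphi(x)=x^2$.

Process the modules in order. Replace each by a weighted network on its ports that has the same least energy for all port values. To do so, substitute the stored networks for the calls, add the weights of parallel edges, and remove the local nodes one at a time. A local node with a rigid edge to another node is merged into that node. Any other local node is removed by the identity
$$\min_z\sum_ic_i(z-x_i)^2=\sum_{i<j}\frac{c_ic_j}{\sum_hc_h}(x_i-x_j)^2 .$$
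Only constants remain in the last module, so the optimum can be read off. It is infinite iff a rigid edge joins different constants.

Exact weights might need exponentially many bits. We therefore store them in floating point, with a $b$-bit mantissa and a binary exponent. There are polynomially many steps, each using polynomially many additions, multiplications and divisions of positive numbers. Each step perturbs the weights by a factor between $\theta^{-1}$ and $\theta=1+n^{O(1)}2^{-b}$, and lengthens the exponents by $O(\log n)$ bits.

Bounds of the form $\theta^{-t}F\le F'\le\theta^tF$ between energy functions survive both sums and minimization. After $t$ steps, every stored network is thus correct within a factor $\theta^t$, however often modules are reused. A finite optimum is at most exponential, so $b=k+n^{O(1)}$ suffices.

*Item 4.* Projecting all values onto a box containing the constants increases no cost. The number of edges is exponential and $\varphi$ is feasible. So we may round all values to a grid that contains the constants, and evaluate $\varphi$ approximately, using polynomially many bits and making a total error below $2^{-k}$.

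Given grid values for its ports, the least energy of a module is found by enumerating its local values and evaluating its calls recursively. This takes polynomial space. ∎

For comparison, the choice made in SQCLP is tractable on the real line for every profile.

**Proposition 3.2 (The glb extension).** For $d=1$, the least possible value $\rho$ of the largest numerical mismatch, over solutions that give both sides of each flexible equation the same shape, is computable in polynomial time. The best glb degree is $p(\rho)$.

*Proof.* The translations in Proposition 2.1(b) also preserve this optimum. Give flexible edges length 1 and rigid edges length 0, and compute the distances between ports module by module. If different constants are at distance 0, there is no valuation.

Otherwise let $\rho$ be the maximum of $|a-b|/\mathrm{dist}(a,b)$ over different constants, or 0 if there are none. This is clearly a lower bound. It is attained by McShane's (1934) extension $x_v=\min_a(a+\rho\,\mathrm{dist}(a,v))$, where $a$ ranges over the constants in the component of $v$. Components without constants are set to 0. ∎

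### 3.3 Cells and Gates

A *cell* with output $z$ is a nonempty finite sum
$$E(z)=\sum_jw_j\,\varphi\big((z-y_j)/\ell_j\big),$$
where $w_j,\ell_j$ are positive rationals and each $y_j$ is an input or a rational constant. If $\varphi$ is finite and convex, $y_j$ may also be the negative of an input.

Suppose that all $N\ell_j$ are integers. The cell is *realized at scale $N$* by joining a node of value $Nz$ to each $Ny_j$, using an edge of length $N\ell_j$ and weight $w_j/(N\ell_j)$. The resulting energy $E^N(z)$ is $E(z)$ with $\varphi_{N\ell_j}$ in place of $\varphi$ in the $j$-th term. Given $\eta>0$, the cell is *settled* if $E^N(z)\le\inf E^N+\eta$ for the current inputs.

**Definition 3.1 (Gate systems).** A *gate system* consists of:

- a set $T\subseteq V$ that contains a rational point and is disjoint from $-T$, where $T$ represents *true* and $-T$ represents *false*;
- positive integers $M,N_0$, positive rationals $\eta,C,\gamma$, and a rational vector $c$;
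- for each of $\wedge$ and $\vee$, a finite sequence of cells, each reading two common gate inputs and the outputs of earlier cells.

All $N_0\ell_j$ must be integers. For every scale $N=N_0M^i$ with $i\ge0$, and all gate inputs in $T\cup-T$, we require:

(a) If the cells preceding a cell $E$ are settled, then $\inf E^N\le C$.

(b) If all cells are settled, then $M$ times the last output represents the conjunction, respectively the disjunction, of the inputs.

(c) $\varphi_{N_0}(z-c)+\gamma\le\varphi_{N_0}(z+c)\le C$ for all $z\in T$. ∎

Thus a gate may shrink its signal by a factor $M$, but it must restore the signal's relative accuracy. Condition (c) lets us read the final answer.

**Example 3.1 (A jump at zero).** Let $d=1$, let $\varphi$ be finite, and suppose that $m=\lim_{x\downarrow0}\varphi(x)>0$. Choose a rational $b>0$ with $\varphi(2b)<3m/2$. Put $T=\{b\}$, $c=b$ and $M=N_0=1$.

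For $x_1,x_2,x_3\in\{b,-b\}$, the cell $\sum_i\varphi(z-x_i)$ costs less than $3m/2$ at the majority value and at least $2m$ elsewhere. Fixing $x_3=-b$ gives $\wedge$, and fixing $x_3=b$ gives $\vee$. With $\eta<m/2$ this is a gate system. ∎

**Proposition 3.3 (Gates imply hardness).** Suppose that $\varphi$ has a gate system. From a quantified Boolean formula $F$ one can compute, in polynomial time, two specifications without rigid edges whose optima $o_+$ and $o_-$ are at most exponential and satisfy
$$o_+\le o_--4\ \text{ if $F$ is true},\qquad o_-\le o_+-4\ \text{ if $F$ is false}.$$

*Proof.* Let $F=Q_1v_1\cdots Q_mv_m\,F_0$ with $F_0$ in conjunctive normal form. Expanding the quantifiers gives an exponential monotone circuit with constant leaves. After padding $F_0$ with gates $x\wedge x$, the circuit is layered, with levels $1,\dots,h$ for a polynomial $h$.

This circuit has a short specification. One module computes $F_0$ from ports for the $2m$ literals. The module for $Q_k$ calls the module for the next quantifier, or for $F_0$, twice. It supplies the two possible pairs of constants for $v_k,\neg v_k$ and combines the results by a gate.

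Realize the gates of level $i$ at scale $N_i=N_0M^{h+1-i}$. Use $\pm N_1u_0$ as leaves, where $u_0\in T$ is rational. Since $N_i=MN_{i+1}$, condition (b) shows that settled cells pass correct values from each level to the next.

Assign *stages* $1,\dots,s$ to the cells, ordered by level and then by position within the gate, so that $s=O(h)$. Let $K$ be an exponential bound on the number of cells, and choose an integer
$$\Lambda\ge2\big((K+1)(C+\eta)+2\big)/\eta$$
of polynomial bit length. Multiply the weights at stage $t$ by $\Lambda^{s+1-t}$. Finally, if the output node has value $N_0z$, add an edge of energy $\varphi_{N_0}(z-c)$ to obtain the network for $o_+$, or $\varphi_{N_0}(z+c)$ to obtain the one for $o_-$. Settling the cells in order shows that both optima are at most exponential.

We claim that every valuation within 1 of the optimum settles all cells. Otherwise, let $t$ be the first stage with an unsettled cell. Move every unsettled cell of that stage to within $\eta/2$ of its infimum, and then settle all later cells in order. Earlier stages are unaffected. Stage $t$ saves at least $\Lambda^{s+1-t}\eta/2$. By (a) and (c), the later stages and the final edge now cost at most $\Lambda^{s-t}(K+1)(C+\eta)$. The net saving is at least 2, a contradiction.

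So in both networks, nearly optimal valuations have $z\in T$ if $F$ is true and $z\in-T$ otherwise. By (c) and the evenness of $\varphi$, the optima differ by at least $\gamma$ in the stated direction.

It remains to remove negated inputs, which occur only for convex $\varphi$. Replace each node $v$ by twins $v^+,v^-$, and each constant $a$ by $a,-a$. An ordinary edge $uv$ becomes $u^+v^+$ and $u^-v^-$. An edge to a negated input becomes $u^+v^-$ and $u^-v^+$. This can be done module by module.

A valuation $x$ gives one of twice the energy through $y_{v^\pm}=\pm x_v$. Conversely, by convexity and evenness, a valuation $y$ gives one of at most half the energy through $x_v=(y_{v^+}-y_{v^-})/2$. Hence the optimum exactly doubles.

Finally, multiply all weights by an integer that clears their denominators and exceeds $4/\gamma$. ∎

The reduction uses only finitely many rational numbers that depend on $\varphi$. This is why $\varphi$ need not be computable.

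### 3.4 Strictly Convex Costs

The next proof uses three classical tools: Moreau's (1965) proximal map, the construction of an idempotent by maximizing a cubic form, and the polynomial $3x^2-2x^3$ that improves approximate idempotents.

**Proposition 3.4 (Gates from a third derivative).** If $\varphi$ is finite, strictly convex and not a quadratic form, it has a gate system.

*Proof.* Here $E^N=E$, and every cell has a unique minimizer. We use the following standard fact. If convex functions converge locally uniformly to a function with a unique minimizer, then their minimizers converge to it, and so do approximate minimizers whose error tends to 0.

Consequently, a sequence of exactly minimized cells computes a continuous map $G:V^m\to V$. On compact sets of inputs, settled outputs converge uniformly to the exact ones as $\eta\to0$.

*Step 1: a class closed under composition.* Let $\mathcal F_0$ consist of the maps $2^kG$ with $k\ge0$ and $G$ as above. Let $\mathcal F$ be its closure under locally uniform limits.

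Single cells compute $x$, $-x$ and rational constants. By symmetry, the cell $\varphi(z-x)+\varphi(z-y)$ computes $(x+y)/2$. In particular we can halve an output, so the exponent $k$ of a member of $\mathcal F_0$ can be increased at will.

Multiplying all constants and lengths by $2^{-k}$ turns $G$ into $G'(x)=2^{-k}G(2^kx)$. Hence
$$2^jG(2^kG_1,\dots,2^kG_m)=2^{j+k}G'(G_1,\dots,G_m).$$
So $\mathcal F_0$, and therefore $\mathcal F$, is closed under composition. It follows that $\mathcal F$ contains all constants and is closed under linear combinations with real coefficients.

*Step 2: a smooth gradient map.* Let $\chi=\varphi*\kappa$, where $\kappa\ge0$ is smooth, even, compactly supported and has integral 1. If the support is small enough, $\chi$ is not a polynomial of degree at most 2. Otherwise the limit $\varphi$ would be one, and since $\varphi$ is even and vanishes at 0, it would be a quadratic form.

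The Hessian of $\chi$ at 0 is positive definite, because along every line the second derivative of $\varphi$ is a measure of full support. Use this Hessian as the inner product, with norm $|\cdot|$. Since $\chi$ is even,
$$\epsilon^{-2}\big(\chi(\epsilon v)-\chi(0)\big)\longrightarrow\tfrac12|v|^2$$
locally uniformly as $\epsilon\to0$.

Now approximate the convolutions by Riemann sums. Up to additive constants, $\frac12|z-x|^2+\chi(z)$ is then a locally uniform limit of cells whose $y_j$ are constants or have the form $x+a_j$. Thus
$$f(x)=\operatorname*{argmin}_z\big(\tfrac12|z-x|^2+\chi(z)\big)$$
belongs to $\mathcal F$. This map is the inverse of $z\mapsto z+\nabla\chi(z)$. It is therefore smooth, has a self-adjoint derivative everywhere, and is not affine.

*Step 3: a multiplication with an idempotent.* Choose $a$ such that $B=D^2f(a)\neq0$. Then
$$B(x,y)=\lim_{\epsilon\to0}\epsilon^{-2}\big(f(a+\epsilon x+\epsilon y)-f(a+\epsilon x)-f(a+\epsilon y)+f(a)\big)$$
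belongs to $\mathcal F$. Because $Df$ is self-adjoint, $\langle B(x,y),z\rangle$ is symmetric in all three arguments.

The cubic form $\langle B(v,v),v\rangle$ is thus nonzero. It has a maximum $\lambda>0$ on the unit sphere, and a maximizer satisfies $B(v,v)=\lambda v$. So $e=v/\lambda$ satisfies $B(e,e)=e$.

The operator $L=B(e,\cdot)$ is self-adjoint and fixes $e$. The orthogonal projection $P$ onto its fixed space is a polynomial in $L$, so $P\in\mathcal F$. Define $g\in\mathcal F$ by
$$g(x)=P\big(3B(x,x)-2B(x,B(x,x))\big).$$
Then $g(0)=0$, $g(e)=e$ and $Dg(0)=0$. Since $PL=P$, we also have
$$Dg(e)=P\big(6L-2(L+2L^2)\big)=0 .$$

*Step 4: the gates.* The maps $g(B(x,y))$ and $g(x+y-B(x,y))$ compute $\wedge$ and $\vee$ on $\{0,e\}$. Their derivatives vanish at all four Boolean inputs. Translate inputs and outputs so that the truth values become $\pm u$, with $u=e/2$.

Choose a rational $c$ with $\varphi(u-c)<\varphi(u+c)$, and let $T$ be the closed ball of radius $\delta$ around $u$. For small $\delta$, condition (c) holds, and both maps send inputs in $\pm T$ to within $\delta/4$ of the correct value.

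On these inputs, approximate the two maps within $\delta/4$ by members $2^kG_\wedge$ and $2^kG_\vee$ of $\mathcal F_0$. Put $M=2^k$, and let $N_0$ clear the denominators of the lengths. For small $\eta$, all settled outputs are bounded, and the last one is within $\delta/(4M)$ of its exact value. This gives (a) and (b). ∎

### 3.5 Flat Pieces and Walls

We say that $\varphi$ has a *wall* if it takes the value $\infty$. A wall or an affine piece lets us confine an output close to a short segment. The inputs then push it to one end.

**Proposition 3.5 (Gates from confinement).** Let $p$ be graded. There is a gate system if $\varphi$ is finite and convex but not strictly convex, or if $d=1$ and $\varphi$ has a wall.

*Proof.* In the first case put $\psi=\varphi$. In the second, let $r=\sup\{x:\varphi(x)<\infty\}$, and let $\psi$ be the greatest convex minorant of $\varphi$. It is finite and continuous on $(-r,r)$. Gradedness gives $a\in(0,r)$ with $\varphi(a)>0$. Hence $\psi(x)\ge\varphi(a)(|x|-a)/(r-a)$, and $\psi$ is not constant on $(-r,r)$.

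In the wall case $\varphi_N\ge\psi$, and $\varphi_N\to\psi$ uniformly on compact subsets of $(-r,r)$. Indeed, $\psi(x)$ is the infimum of $\lambda\varphi(y)+(1-\lambda)\varphi(y')$ over convex combinations $x=\lambda y+(1-\lambda)y'$. Such a combination is imitated with error $O(1/N)$ by $N$ summands, all equal to $y$ or $y'$ except for one between them. This gives pointwise convergence. It is uniform on compact subsets because each $\varphi_N$ is monotone in $|x|$ and $\psi$ is continuous.

*Step 1: confinement.* We find $v\ne0$ with the following property. Let $S=[-tv,tv]$ with $t>0$, and $t<r$ in the wall case. For all $\rho,\eta,C'>0$ there is a cell $K$ without inputs, with $\inf K^N$ bounded independently of $N$, such that:

1. each end of $S$ is within $\rho$ of a point where $K^N\le\inf K^N+\eta$;
2. $K^N\ge\inf K^N+C'$ at all points farther than $\rho$ from $S$.

In the wall case take $v=1$ and $K(z)=w\varphi(z-b)+w\varphi(z+b)$, where $b>0$ is rational and $t<r-b<t+\rho$. Then $K^N(z)=\infty$ for $|z|>r-b$. On $S$ we have $K^N\le2w\varphi(b+t)$, which is at most $\eta$ for small $w$.

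In the first case, let $b$ be the midpoint of a segment on which $\varphi$ is affine. The set $Z$ of minimizers of $\varphi(z-b)+\varphi(z+b)$ is compact, convex, symmetric about 0, and of dimension $m\ge1$. Allow real parameters for the moment. By changing constants and lengths, every translated dilate of $Z$ is the set of minimizers of a cell. By adding cells, so is every nonempty finite intersection of such sets.

Work in the span of $Z$. A convex body is the intersection of its supporting half-spaces at smooth boundary points (Rockafellar 1970, Theorem 18.8). So $m$ of these points have linearly independent normal functionals $\xi_1,\dots,\xi_m$. Define $v$ by $\xi_1(v)=1$ and $\xi_i(v)=0$ for $i>1$.

Dilating $Z$ about a smooth boundary point exhausts the open supporting half-space and stays within the closed one. By symmetry, the opposite normals are also available. Hence the box $|\xi_1|\le t$, $|\xi_i|\le\epsilon$ $(i>1)$ contains an intersection of $2m$ translated dilates of $Z$ that contains $(1-\epsilon)S$.

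For small $\epsilon$, a large multiple of the corresponding cell satisfies 1 and 2 with slack. Now perturb its parameters to rationals. The cell changes arbitrarily little on the closed $\rho$-neighbourhood of $S$, and convexity carries the bound in 2 from the boundary of that neighbourhood to its exterior.

*Step 2: majority.* Choose a positive multiple $u$ of $v$, in the interior of the domain of $\psi$, such that $\tau\mapsto\psi(\tau u)$ has a derivative $\sigma>0$ at $\tau=1$. Choose a small rational $c$ with $\psi(u-c)<\psi(u+c)$.

Let $T$ be the closed ball of radius $\delta$ around $u$. Every subgradient of $\psi$ at $u$ takes the value $\sigma$ on $u$. By upper semicontinuity, for small $\delta$, all subgradients at points within $2\delta$ of $u$ take values in $[0.9\sigma,1.1\sigma]$ on $u$. Choose an integer $M>2\|u\|/\delta$ and put $S=[-u/M,u/M]$.

For $x_1,x_2,x_3\in T\cup-T$, let $h(z)=\sum_i\psi(z-x_i)$. Along $S$, this function strictly decreases towards the end $e$ that has the sign of the majority, since $2(0.9\sigma)>1.1\sigma$. By compactness there are $\rho,\eta>0$, independent of the $x_i$, such that
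$$h(z)\ge h(z')+4\eta$$
whenever $\operatorname{dist}(z,S)\le\rho$, $\|z-e\|\ge\delta/M$ and $\|z'-e\|\le\rho$.

Take $K$ from Step 1, with $C'$ above all these values $h(z')+4\eta$. Use the single cell
$$E(z)=K(z)+\sum_i\varphi(z-x_i).$$
Choose $N_0$ to clear the denominators of the lengths. In the wall case, take it so large that replacing $\psi$ by $\varphi_N$, for $N\ge N_0$, raises each $h(z')$ by at most $\eta$.

Let $z'$ be the point near $e$ given by property 1. Every $z$ with $\|z-e\|\ge\delta/M$ then has $E^N(z)\ge E^N(z')+2\eta$, so it is not settled. Fixing $x_3$ as a rational point of $-T$ or $T$ gives gates satisfying (a) and (b). Condition (c) holds for small $\delta$ and large $N_0$. ∎

### 3.6 Nonconvex Costs

**Proposition 3.6 (Gates from two wells).** If $d=1$ and $\varphi$ is finite and not convex, it has a gate system.

*Proof.* By Example 3.1, we may assume that $\varphi$ is continuous at 0. We take $M=N_0=1$ and all lengths equal to 1.

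Call $\varphi*\kappa$ a *potential* if $\kappa\ge0$ is continuous and compactly supported. Potentials are continuous, and are closed under translations and nonnegative combinations. Since $\varphi$ has locally bounded variation, each potential is a locally uniform limit of Riemann sums $\sum_jw_j\varphi(z-a_j)$ with rational data and bounded $a_j$.

*Step 1: two wells.* Some even potential $U$ is not convex. Otherwise, shrinking even kernels would show that the average of the one-sided limits of $\varphi$ is convex, and hence continuous. This average would then equal $\varphi$.

So $U$ fails midpoint convexity at some $a$. The even potential $G(z)=U(z-a)+U(z+a)$ is then not minimized at 0. It is nondecreasing for large $z$, so it has a least positive minimizer $b$.

Let $H=\varphi*\kappa$ with $\kappa(x)=\max(0,R-|x|)$. This potential is even, and for $z>0$,
$$H'(z)=\int_0^R\big(\varphi(z+t)-\varphi(z-t)\big)\,dt\ge0 .$$
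For $z\le R$ the integral equals $\int_{R-z}^{R+z}\varphi-2\int_0^z\varphi$. For large $R$ it is positive on $(0,2b]$, since $\varphi$ is monotone on $[0,\infty)$, nonzero, and continuous at 0.

Given $0<\delta<b$, put $P=G+\epsilon H$ with $\epsilon>0$ small. Outside the $\delta$-neighbourhoods of $\pm b$, the function $P$ exceeds $P(b)$ by a fixed positive amount. For $|z|\le b-\delta$ the excess comes from $G$, and for $|z|\ge b+\delta$ it comes from $H$. Being even, $P$ attains its minimum in both neighbourhoods.

*Step 2: coupling.* There are continuity points $s-2b,s,s+2b$ of $\varphi$ with
$$J=\varphi(s+2b)-2\varphi(s)+\varphi(s-2b)>0 .$$
To see this, choose $s_0$ near 0 with $\varphi(s_0)<\sup\varphi$, such that $s_0+2b\mathbb Z$ avoids the countably many discontinuities. The two-sided sequence $\varphi(s_0+2bn)$ is nonconstant and bounded below, so it is not concave.

Let $\vartheta=3/2$ for $\wedge$ and $\vartheta=1/2$ for $\vee$. Consider
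$$h(z)=\varphi(z-x)+\varphi(z-y)+D(z-s),$$
where $D$ is a nonnegative multiple of $H(\cdot-b)$ or of $H(\cdot+b)$. The difference $D(b)-D(-b)$ can be any real number. Changing one input from $-b$ to $b$ lowers $h(s+b)-h(s-b)$ by $J$. So we can choose $D$ such that
$$h(s+b)-h(s-b)=(\vartheta-k)J$$
when $k$ inputs equal $b$ and the others equal $-b$. The correct output is then preferred by at least $J/2$.

*Step 3: the gates.* Choose $\delta$ so small that moving $x,y,z$ by at most $\delta$ changes these values of $h$ by less than $J/10$. Put $T=[b-\delta,b+\delta]$. For large $A$, the function $AP(z-s)+h(z)$ exceeds its infimum by at least $3J/10$ outside the $\delta$-neighbourhood of the correct point $s\pm b$.

Take a bounded interval whose interior contains these neighbourhoods, the sets $\pm T$ and the supports of all the kernels. Replace the potentials by Riemann sums, with total error at most $J/20$ on this interval. Outside the interval, every term is nondecreasing as $z$ moves away from it. We obtain a cell with a gap of at least $J/5$ on the whole line, and we take $\eta<J/5$.

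The same construction with shift $-s$, reading this output twice, gives a second cell that returns the signal to $\pm T$. We choose $\delta$ small enough for both cells. This proves (a) and (b).

Finally, $J>0$ implies that $\varphi(s')\neq\varphi(s'-2b)$ for some $s'\in\{s,s+2b\}$. For small $\delta$, a rational $c$ close to one of $\pm(s'-b)$ gives (c). ∎

**Corollary 3.1 (Lower bound).** Item 2 of Theorem 3.1 holds.

*Proof.* If $p$ is finite and convex, then so is $\varphi$, and Proposition 3.4 or 3.5 supplies a gate system.

Otherwise, place all constants on a rational line through 0. By the Hahn–Banach theorem there is a linear projection of norm 1 onto this line. It increases no cost, so the optimum equals that of the problem on the line. There Proposition 3.5 or 3.6 supplies a gate system.

By Proposition 3.3, two approximations within 1 decide a quantified Boolean formula, which is a PSPACE-complete task (Stockmeyer and Meyer 1973). The optima are at most exponential, so binary search with threshold queries provides these approximations. ∎

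### 3.7 Removing the Exact Equations

**Proposition 3.7 (Plain unification).** Item 3 of Theorem 3.1 holds.

*Proof.* If $\varphi$ has a wall, work on a line as above. Take either specification from Proposition 3.3, with optimum $o$. Expand its weights into modules, but keep its long edges. By convexity, an edge of length $\ell$ and difference $v$ has energy $\ell\varphi(v/\ell)$. Call $v/\ell$ its *stretch*.

Some valuation has all its stretches in a fixed compact subset of the interior of $\{\varphi<\infty\}$, independent of the formula. For finite $\varphi$, settle all cells and give twins opposite values. The stretches are bounded because the cell energies are. For a wall, give each cell of Proposition 3.5 its exact output $\pm u/M$.

Now make the equations (1) flexible. By the proof of Proposition 2.1(a), this describes the network in which each port of each copy is a separate node, joined to its argument by a flexible edge. Call these edges *links*, and let $R$ be an exponential bound on their number.

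Let $o(\Delta)$ be the least energy of the other edges when each link $e$ has the prescribed difference $\Delta_e$. This function is convex, and $o(0)=o$. Write $|\Delta|=\sum_e\|\Delta_e\|$. Imposing $\Delta$ on the valuation above, with local nodes fixed, moves each port by at most $|\Delta|$. So there are a fixed $\mu>0$ and an exponential $B$ such that $o(\Delta)\le B$ whenever $|\Delta|\le\mu$.

Convexity on the segment from $\Delta$ to $-\mu\Delta/|\Delta|$ gives
$$o(\Delta)\ge o-A|\Delta|,\qquad\text{where }A=B/\mu .$$
The growth assumption provides an exponential $D\ge1$ with $At-p(t)\le D$ for all $t\ge0$.

Multiply all constants, and the lengths of all edges other than links, by an exponential integer $K\ge RD$. The new optimum is
$$o'=\inf_\Delta\Big(K\,o(\Delta)+\sum_e\varphi(K\Delta_e)\Big).$$
Hence $Ko-RD\le o'\le Ko$. Using the same $K$ for both specifications leaves a gap of at least $3K$ in the correct direction.

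The long edges must also be built without exact equations, so we count their internal links as part of the path. A call to a module with a single edge gives a path of length $L_0=3$. A call to a module that makes two calls of length $L_j$ in series gives $L_{j+1}=2L_j+2$. Any length $\ell$ is obtained greedily from $O(\log\ell)$ such calls and at most two further edges. All equations are now flexible, and can be packed into one. ∎

This completes the proof of Theorem 3.1. We give two consequences. The first concerns degrees in $[0,1]$ and the Yager t-norms
$$Y_q(a,b)=\max\big(0,\,1-((1-a)^q+(1-b)^q)^{1/q}\big),\qquad Y_\infty=\min .$$

**Corollary 3.2 (Fuzzy unification).** Give real numbers the proximity $\max(0,1-|x-y|)$, and extend it to terms by $Y_q$ for a fixed $q\in(1,\infty]$. The best unification degree of two terms can be computed within $2^{-k}$ in time polynomial in $k$ and their size if $q\in\{2,\infty\}$. For every other such $q$, this task is PSPACE-hard under Turing reductions.

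*Proof.* Proposition 3.2 covers $q=\infty$. For finite $q$, the degree is $\max(0,1-\mathrm{opt}^{1/q})$ with $\varphi(x)=|x|^q$, so item 1 covers $q=2$.

Otherwise take the two problems from Proposition 3.7 and multiply their constants by $2^{-j}$. This multiplies their optima by $2^{-jq}$. For a polynomial $j$, both optima are below 1, and polynomially many bits distinguish the two degrees. ∎

The gates also apply to graphs that are given explicitly.

**Corollary 3.3 (Explicit networks).** Fix a rational $q>1$ with $q\ne2$. Given a graph with binary weights and boundary values, deciding the sign of a given node in the minimizer of $\sum w_{uv}|x_u-x_v|^q$ is P-hard under logspace reductions.

*Proof.* In Proposition 3.4, absorb the lengths into the weights and approximate the weights by rationals. Step 4 leaves slack for this. Take $N_0=1$, and take $M$ and $\Lambda$ to be powers of 2, with $M^q$ an integer. A cell at scale $N$ can now use single edges of weights $w_jN^{-q}$.

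Apply the construction of Proposition 3.3 to an explicit layered monotone circuit. It runs in logarithmic space, and the sign of the output node determines the value of the circuit. This problem is P-complete (Goldschlager 1977). ∎

For $q=2$ the minimizer solves a linear system, so that problem is in NC (Csanky 1976).

## 4 Conclusions

We have classified unification with accumulated costs for all graded proximities that depend on a distance in $\mathbb R^d$. Unless P = PSPACE, only quadratic forms allow the optimum to be computed to arbitrary precision in polynomial time. Several familiar choices are particular cases. In the first three, proximities are combined by the product t-norm, and the quantity computed is the logarithm of the best degree.

1. The Gaussian proximity $e^{-(x-y)^2}$ is tractable.
2. The proximities $e^{-|x-y|}$ and $1/(1+(x-y)^2)$ are PSPACE-hard when exact equations are allowed.
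3. The triangular proximity $\max(0,1-|x-y|)$ is PSPACE-hard even without exact equations.
4. Minimizing the number of mismatched numerical leaves is PSPACE-hard when exact equations are allowed.
5. The square of any norm that does not come from an inner product is a PSPACE-hard cost, even without exact equations.

These results give a computational reason for the use of the glb in SQCLP. They also identify the one accumulating alternative in this class that remains tractable.

Some questions remain open. Our lower bounds concern additive error, and do not exclude approximation within a constant factor. The algorithm for squares approximates the optimum but does not compare it exactly with a threshold. We have not classified the problem without exact equations beyond items 1 and 3 of Theorem 3.1, nor proximities that are not functions of a distance.
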